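# Online Decision-Focused Learning from Incurred Costs: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In online decision-focused learning (DFL), a model with $m$ parameters predicts a cost vector in $\mathbb R^d$ and is judged by the decision that the prediction induces. Under a margin condition, Capitaine et al. (2026) obtained average regret $\tilde O(T^{-1/4})$, with only logarithmic dependence on $d$ on the simplex. However, their learner is shown all $d$ costs after every round. We determine how much of this guarantee survives when it is shown only the cost it paid. For margin exponent $\beta\in(0,1]$ and models of Hölder smoothness $s\in[1,2]$, the minimax regret is, up to logarithmic factors,
$$\min\Big\{\sqrt{dT},\;T^{\frac q{q+\beta}}\Big\},\qquad q=\frac{m-1}{s}+\max\Big\{\frac1s,\frac{1+\beta}2\Big\}.$$
The second exponent is $m/(m+\beta)$ under the original assumptions and $(m+\beta)/(m+3\beta)$ for affine models. The lower bound holds with i.i.d. noiseless data and a model that can make perfect decisions. The upper bound comes from a geometric inequality that limits how many decisions a model can induce with a given margin.

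## 1 Introduction

Many operational decisions are made by predicting unknown costs and then solving a linear program. Decision-focused learning trains the predictor on the cost of the resulting decision (Elmachtoub and Grigas, 2022). This matters most when the model is misspecified, because the most accurate predictor may then make poor decisions.

Capitaine et al. (2026) developed an online theory for this problem. Their key assumption is a margin condition on the *model*: for every parameter, the two best vertices under the predicted cost are rarely close to a tie. They prove a static regret bound for DF-FTPL and a dynamic one for DF-OGD. They emphasize that these bounds depend weakly on the decision dimension $d$, and that the dynamic bound is also free of the parameter dimension $m$.

Both algorithms need the entire cost vector, which is hardest to obtain when $d$ is large. It is therefore natural to ask whether the results can be strengthened to use only the incurred cost. For arbitrary policy classes, such *bandit feedback* costs a factor $\sqrt d$. The margin condition gives reason to expect less, since nearby parameters usually make the same decision and can be evaluated together.

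**Contributions.** We answer this question up to logarithmic factors.

(i) We prove a regret lower bound of order $\min\{\sqrt{dT},T^{q/(q+\beta)}\}$. For $s=2$ it holds with an affine model, so smoothness beyond order two does not help.

(ii) We give an algorithm with regret $\tilde O(T^{q/(q+\beta)})$ on every polytope. It needs no knowledge of $s$ or of the margin constants. The exponent changes form at $s=2/(1+\beta)$.

(iii) We deduce when the rate of Capitaine et al. survives. For $\beta=1$, average regret $\tilde O(T^{-1/4})$ is attainable for all $d$ if and only if $m\le 2s+1$. This means $m\le3$ under their assumptions and $m\le5$ for affine models.

**Additional related work.** Hu et al. (2024) study contextual linear optimization from logged partial feedback, with a margin condition on the true costs. Benslimane et al. (2026) treat on-policy DFL with i.i.d. data and prove convergence to stationarity. Neither gives online regret bounds against the best parameter.

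General bandit methods provide two such bounds. Linear bandits with expert advice give $\tilde O(\sqrt{dT})$ (Auer et al., 2002; Bubeck et al., 2012). Treating the points of a parameter grid as separate arms gives $\tilde O(T^{(m+\beta)/(m+2\beta)})$, as in Kleinberg (2004) and Balcan et al. (2018). The latter is the best $d$-free bound we know of. Since $q\le m$, our exponent is strictly smaller for all $m,s,\beta$. The closest feedback model is that of Balcan et al. (2020), where a play reveals the loss on one piece of a partition of the parameter space. Their bound grows as the square root of the number of pieces, which is unbounded here.

Our algorithm is a variant of EXP4 with implicit exploration and a self-tuned rate (Kocák et al., 2014; Neu, 2015). The new part of the upper bound is the geometric analysis. It borrows the use of Mahler's inequality from polytope approximation (Arya et al., 2012), and sections of convex functions from Monge–Ampère theory (Gutiérrez, 2001).

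**Outline.** Section 2 sets up the problem. Sections 3 and 4 present the upper and lower bounds. The proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $B$ for the unit ball of $\mathbb R^m$, $|E|$ for volume and $\#S$ for cardinality. The polar of $E$ is $E^\circ=\{p:\langle p,x\rangle\le1\ \forall x\in E\}$. The constants $c,C>0$ may change from line to line. They depend only on $m,s,\beta$ and the margin constant $C_0$.

## 2 Framework

**Sequential decision-making.** The learner knows a polytope $\mathcal W\subset\mathbb R^d$ with vertices $v_1,\dots,v_K$, a convex body $\Theta\subset\mathbb R^m$ and a model $g:\Theta\times\mathcal X\to\mathbb R^d$. Let $\mathcal H_{t-1}$ be everything that happened before round $t$. In round $t$:

1. Given $\mathcal H_{t-1}$, nature chooses a cost function $\bar g_t$ and the law of a covariate $X_t$.
2. The learner sees $X_t$ and plays a vertex $w_t$, possibly at random.
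3. The learner sees the number $\langle\bar g_t(X_t),w_t\rangle$.

A parameter $\theta$ selects the vertex $w_t^\star(\theta)$ that minimizes $\langle g(\theta,X_t),\cdot\rangle$, with ties broken by index. Its loss is $f_t(\theta)=\langle\bar g_t(X_t),w_t^\star(\theta)\rangle$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\langle\bar g_t(X_t),w_t\rangle-\inf_{\theta\in\Theta}\mathbb E\sum_{t=1}^Tf_t(\theta).$$
As in Capitaine et al., our algorithm fixes $\theta_t$ before seeing $X_t$ and plays $w_t^\star(\theta_t)$. Our lower bound covers every way of choosing a vertex.

**Scores and cells.** The *score* of vertex $i$ is $h_i(\theta)=-\langle g(\theta,X_t),v_i\rangle$. Define
$$\gamma_i=h_i-\max_{j\ne i}h_j,\qquad \gamma=\max_i\gamma_i .$$
Thus $\gamma$ is the *gap* between the two largest scores. The *cell* of $i$ is $\{\theta\in\Theta:\gamma_i(\theta)>0\}$, and its *depth* is $\max_\Theta\gamma_i$. We write $\gamma^{(t)}$ when the round matters.

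**H1($s$).** The diameter of $\Theta$ and the norms $\|v_i\|$ and $\|\bar g_t(X_t)\|$ are at most $1$. The map $g(\cdot,x)$ is $C^1$ with $\|\nabla_\theta g\|\le1$. If $s>1$, then also $\|\nabla_\theta g(\theta,x)-\nabla_\theta g(\theta',x)\|\le\|\theta-\theta'\|^{s-1}$.

**H2($\beta$).** There is $C_0\ge1$ such that, almost surely, for all $t$, $\theta\in\Theta$ and $\varepsilon>0$,
$$\mathbb P\big(\gamma^{(t)}(\theta)<\varepsilon\mid\mathcal H_{t-1}\big)\le C_0\varepsilon^\beta .$$

Up to rescaling, H1(1) and H2($\beta$) are the two assumptions of Capitaine et al. Under H1($s$) the scores satisfy
$$\|\nabla h_i\|\le1,\qquad \|\nabla h_i(\theta)-\nabla h_i(\theta')\|\le\|\theta-\theta'\|^{s-1}\ \text{ if }s>1. \tag{1}$$
In particular each $\gamma_i$ is 2-Lipschitz. Hence $\theta$ and $\theta'$ select the same vertex whenever $\gamma(\theta)>2\|\theta-\theta'\|$, and
$$\mathbb E|f_t(\theta)-f_t(\theta')|\le4C_0\|\theta-\theta'\|^\beta. \tag{2}$$
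Throughout, $q$ is the number defined in the abstract. It satisfies $q\ge\beta$ and $m/2\le q\le m$.

## 3 An online algorithm for bandit feedback

**On the number of deep cells.** One play reveals the loss of every parameter in one cell. Shallow cells can be neglected, because H2 makes any fixed parameter unlikely to lie in one. The difficulty of the problem is therefore governed by the number of deep cells. We bound it by a deterministic inequality.

**Proposition 1.** *Let $\Theta$ have diameter at most $1$, let $h_1,\dots,h_K$ satisfy (1), and let $\varepsilon\in(0,1]$. Let $S$ be the set of indices whose depth lies in $[2\varepsilon,4\varepsilon)$. Then*
$$(\#S)^2\le C\,\varepsilon^{-1-2(m-1)/s}\,V\,(1+J),$$
*where*
$$V=\frac{|\{\gamma<4\varepsilon\}|}{|\Theta|},\qquad J=\frac1{|\Theta|}\int_\Theta\max(\gamma,\varepsilon)^{1-2/s}.$$

The proof assigns to each cell a set of slopes, and these sets are disjoint. By Mahler's inequality, a small cell receives a large set of slopes. The factor $V$ limits the room available for cells, and $1+J$ limits the room available for slopes. Both are integrals of functions of the gap, so H2 controls their expectations.

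**Decision-Focused EXP4.** Let $\mathcal N$ be a maximal $T^{-2/m}$-separated subset of $\Theta$, so that $\#\mathcal N\le3^mT^2$. Put $L=\ln(3^mT^2)$.

> **Algorithm 1 (DF-EXP4).** Start with $\hat Y_0=0$ on $\mathcal N$ and $\Psi_0=L$. For $t=1,\dots,T$:
>
> 1. Set $\eta_t=L/\Psi_{t-1}$. Draw $\theta_t$ from $\pi_t\propto\exp(-\eta_t\hat Y_{t-1})$.
> 2. Observe $X_t$, play $w_t=w_t^\star(\theta_t)$, and observe $f_t(\theta_t)$.
> 3. Let $p_t(v)=\pi_t\{\nu:w_t^\star(\nu)=v\}$. For $\nu\in\mathcal N$, set
> $$\hat y_t(\nu)=\frac{1+f_t(\theta_t)}2\cdot\frac{\mathbf 1\{w_t^\star(\nu)=w_t\}}{\max\{p_t(w_t),\eta_t\}}.$$
> 4. Set $\hat Y_t=\hat Y_{t-1}+\hat y_t$ and $\Psi_t=\Psi_{t-1}+\psi_t$, where $\psi_t=\sum_v\min\{p_t(v),\eta_t\}$.

A round requires one linear program per point of $\mathcal N$ and no non-convex oracle.

**Theorem 1.** *Assume H1($s$) and H2($\beta$). For $T\ge2$, DF-EXP4 satisfies*
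$$\mathrm{Reg}_T\le C\,T^{q/(q+\beta)}(\ln T)^{3/2}.$$

The bound does not involve the dimension of $\mathcal W$ or its numbers of vertices and facets. The algorithm also adapts to $s$ and $\beta$, whereas adaptation to smoothness is impossible in continuum-armed bandits (Locatelli and Carpentier, 2018). The difference is that $X_t$ reveals the cells, so the learner can measure the difficulty $\psi_t$ of each round.

## 4 A matching lower bound

**Theorem 2.** *Let $m\ge1$, $s\in[1,2]$ and $\beta\in(0,1]$. For all $T\ge C$ and $d\ge5^m$, there are a polytope of dimension at most $d$, a model and an i.i.d. covariate law with the following property. For every learner, there is a time-invariant cost function such that H1($s$) holds, H2($\beta$) holds with $C_0=1$, and*
$$\mathrm{Reg}_T\ge c\min\{\sqrt{dT},\,T^{q/(q+\beta)}\}.$$
*A single parameter $\theta^\star$ selects a cheapest vertex for every covariate. If $s=2$, the model can be taken affine in $\theta$.*

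**The instance.** The covariate places a box of volume about $\delta^\beta$ at a random position in parameter space. The box is divided into cells of depth about $\delta$ and volume about $\delta^q$. Outside it, a few steep scores take over, which preserves the margin condition. Every cell inside the box is costly except the one containing $\theta^\star$, which is profitable. Finding $\theta^\star$ costs about $\delta^{-q}$, while ignoring it costs about $T\delta^\beta$.

Cells can be cut along a coordinate by smooth bumps or by tangents to a parabola. Along a side of length $\delta^\beta$, bumps give $\delta^{\beta-1/s}$ cells and tangents give $\delta^{(\beta-1)/2}$. These counts cross at $s=2/(1+\beta)$.

**The minimax rate.** Bubeck et al. (2012, Theorem 4 and Section 3.2) show that, when $N$ experts suggest actions in $\mathbb R^d$ and the losses are linear and bounded by $1$, bandit regret $O(\sqrt{dT\ln N})$ is attainable. Take as experts a $T^{-1/(2\beta)}$-net of $\Theta$. By (2), the regret is at most $C\sqrt{dT\ln T}$. Together with Theorems 1 and 2, this gives the following.

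**Corollary 1.** *Under H1($s$) and H2($\beta$), for $d\ge5^m$, the minimax regret over polytopes of dimension at most $d$ is $\tilde\Theta(\min\{\sqrt{dT},T^{q/(q+\beta)}\})$.*

For unrestricted $d$, the average regret is $\tilde\Theta(T^{-a})$ with the following exponents.

| Model class | $a$ | $a$ at $\beta=1$ |
|---|---|---|
| Assumptions of Capitaine et al. | $\frac{\beta}{m+\beta}$ | $\frac1{m+1}$ |
| $1\le s\le\frac2{1+\beta}$ | $\frac{s\beta}{m+s\beta}$ | $\frac1{m+1}$ |
| $\frac2{1+\beta}\le s\le2$ | $\frac{2s\beta}{2(m-1)+s(1+3\beta)}$ | $\frac{s}{m-1+2s}$ |
| Affine | $\frac{2\beta}{m+3\beta}$ | $\frac2{m+3}$ |

Since $\theta^\star$ minimizes every $f_t$, Theorem 2 also bounds the dynamic regret from below, with a sequence of minimizers of path length zero. So no bandit learner has a polynomial rate that is free of both $m$ and $d$.

The logarithmic dependence on $d$ in Capitaine et al. is proved for the probability simplex. Under their assumptions, our lower bound holds there too.

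**Proposition 2.** *For $s=1$ and $T\ge C$, the lower bound $cT^{m/(m+\beta)}$ holds with $\mathcal W$ the probability simplex of $\mathbb R^d$, for some $d\le CT$.*

## 5 Conclusion

When only the incurred cost is observed, the margin condition still yields sublinear regret for arbitrarily large decision sets. It does not improve the worst-case rate until $d$ reaches $T^{(q-\beta)/(q+\beta)}$. Beyond that point further dimensions are free, but the number of parameters enters the exponent, even for affine models.

Several questions remain. Our bounds differ by a power of $\ln T$, and we have not optimized their dependence on $m$. We have not determined the dynamic regret for positive path length. Finally, our lower bound concerns learners that play vertices, and a noiseless observation at an interior point can reveal more.

## A Proofs

### A.1 Preliminary lemmas

We work in the setting of Proposition 1.

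**Normalization.** By John's theorem, an affine change of variables gives $B\subset\Theta\subset mB$. The map from the new variables to the old ones sends $B$ into a set of diameter at most $1$. It is therefore a contraction, and (1) still holds. The quantities $S,V,J$ are unchanged. For $r\le C$, the $r$-neighborhood of $\partial\Theta$ now has volume at most $Cr$.

For $i\in S$, let $\theta_i$ be a maximizer of $\gamma_i$ multiplied by $1-\varepsilon/(4m)$. This moves the maximizer by at most $\varepsilon/4$. Since $\Theta$ is convex and $\gamma_i$ is 2-Lipschitz,
$$\tfrac32\varepsilon\le\gamma_i(\theta_i)<4\varepsilon,\qquad \theta_i+\tfrac\varepsilon{4m}B\ \text{ lies in cell }i. \tag{3}$$

**Smoothing.** For the rest of A.1, let $s>1$. By Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4), each $h_i$ extends to $\mathbb R^m$ so that (1) holds up to a factor $C$. Put
$$\ell=(c_0\varepsilon)^{1/s},\qquad\Lambda=\ell^{s-2},\qquad\omega(r)=r\max(r,\ell)^{s-2}=\min(\Lambda r,r^{s-1}),$$
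where $c_0\le1$ is a small constant. Note that $\Lambda\ge1$, $\ell\le1/\Lambda$ and $\Lambda\ell^2=c_0\varepsilon$.

Let $\tilde h_i(\theta)=\mathbb E\,h_i(\theta+\ell\xi)$ with $\xi$ standard Gaussian. This function is real analytic. A first-order expansion gives $|\tilde h_i-h_i|\le C\ell^s$. Gaussian integration by parts gives
$$\nabla^2\tilde h_i(\theta)=\ell^{-1}\mathbb E\big[(\nabla h_i(\theta+\ell\xi)-\nabla h_i(\theta))\xi^\top\big],$$
which has norm at most $C\Lambda$. So for $c_0$ small enough and some constant $A\ge1$,
$$|\tilde h_i-h_i|\le\frac\varepsilon{16},\qquad\|\nabla\tilde h_i\|\le A,\qquad\|\nabla\tilde h_i(\theta)-\nabla\tilde h_i(\theta')\|\le A\,\omega(\|\theta-\theta'\|). \tag{4}$$
The functions $H_i=\tilde h_i+\frac{A\Lambda}2\|\cdot\|^2$ are then convex on $\mathbb R^m$. Write $\tilde h=\max_i\tilde h_i$ and $H=\max_iH_i$. By (3) and (4), $H_i(\theta_i)\ge H_j(\theta_i)+\varepsilon$ for all $i\in S$ and $j\ne i$.

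**Lemma 1.** *There are convex bodies $\Sigma_i,\Sigma_i^*$, for $i\in S$, such that:*

(a) *$\theta_i+\frac12\Sigma_i$ lies in cell $i$;*

(b) *$|\Sigma_i|\,|\Sigma_i^*|\ge c\,\varepsilon^m$;*

(c) *the $\Sigma_i^*$ are pairwise disjoint;*

(d) *every $p\in\Sigma_i^*$ satisfies $\|p-A\Lambda\theta_i\|\le C$, and $H(\theta)\ge H(\theta_i)+\langle p,\theta-\theta_i\rangle-\varepsilon$ for all $\theta\in\Theta$.*

*Proof.* Let $b_i=\nabla H_i(\theta_i)$ and $D_i(x)=H(\theta_i+x)-H(\theta_i)-\langle b_i,x\rangle$. This function is convex, nonnegative and zero at the origin. Define
$$\Sigma_i=\{x\in\Theta-\theta_i:D_i(x)\le\varepsilon/2\},\qquad\Sigma_i^*=b_i+\tfrac\varepsilon4\Sigma_i^\circ .$$
We have $D_i(x)\le2A\|x\|+A\Lambda\|x\|^2/2$ and $\Lambda\varepsilon\le C$. With (3), this shows that $\Sigma_i\supset c\varepsilon B$. Hence $\Sigma_i^*\subset b_i+CB$, which gives the first part of (d).

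For $x\in\Sigma_i$ and $j\ne i$, convexity gives
$$H_j(\theta_i+\tfrac x2)\le\tfrac12\big(H_i(\theta_i)-\varepsilon\big)+\tfrac12H(\theta_i+x)\le H_i(\theta_i)+\langle b_i,\tfrac x2\rangle-\tfrac\varepsilon4\le H_i(\theta_i+\tfrac x2)-\tfrac\varepsilon4 .$$
By (4), $\gamma_i(\theta_i+x/2)\ge\varepsilon/8$. This proves (a).

Part (b) is a weak form of Mahler's inequality. John's theorem gives a centered ellipsoid $E$ and a point $z$ with $z+E\subset\Sigma_i\subset z+mE$. As $0\in\Sigma_i$, we get $\Sigma_i\subset2mE$. Thus $|\Sigma_i||\Sigma_i^\circ|\ge(2m)^{-m}|E||E^\circ|=(2m)^{-m}|B|^2$.

Now let $p\in\Sigma_i^*$ and $x\in\Theta-\theta_i$. Either $x\in\Sigma_i$, or $\varepsilon x/(2D_i(x))\in\Sigma_i$ by convexity. So $\langle p-b_i,x\rangle\le\max\{\varepsilon/4,D_i(x)/2\}$, that is,
$$H(\theta_i+x)-H(\theta_i)-\langle p,x\rangle\ge\min\{D_i(x)-\varepsilon/4,\ D_i(x)/2\}.$$
This proves the second part of (d). For $x=\theta_j-\theta_i$ with $j\in S\setminus\{i\}$, we have $D_i(x)\ge H(\theta_j)-H_i(\theta_j)\ge\varepsilon$, so the right side is positive. Therefore $i$ is the unique minimizer of $H(\theta_j)-\langle p,\theta_j\rangle$ over $j\in S$. This proves (c). ∎

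It remains to bound the total volume of the $\Sigma_i^*$. Let $\mathcal G$ be the closed set of points $z\in\Theta$ such that
$$H(z+re_j)+H(z-re_j)-2H(z)\le3A\Lambda r^2\quad\text{for all }r>0\text{ and }j\le m. \tag{5}$$

**Lemma 2.** $|\Theta\setminus\mathcal G|\le C(1+J)/\Lambda$.

*Proof.* Fix a chord $I$ of $\Theta$ parallel to $e_j$. By analyticity, it splits into finitely many consecutive intervals $I_1,\dots,I_n$ such that $\tilde h=\tilde h_{i_k}$ on $I_k$ and $i_k\ne i_{k+1}$. Let $r_k$ be the length of $I_k$. For $k<n$, let $\sigma_k\ge0$ be the jump of $\partial_j\tilde h$ at the right end of $I_k$.

The derivative $\partial_j\tilde h$ stays in $[-A,A]$ and decreases by at most $A\omega(r_k)$ across $I_k$. Since $\omega(r_n)\le C$,
$$\sum_{k<n}\sigma_k\le C+\sum_{k<n}A\,\omega(r_k).$$
Terms with $A\omega(r_k)\le\sigma_k/2$ can be absorbed into the left side.

Consider any other $k<n$. The difference $\tilde h_{i_k}-\tilde h_{i_{k+1}}$ vanishes at the right end of $I_k$. On $I_k$ its derivative has absolute value at most $\sigma_k+2A\omega(r_k)\le4Ar_k^{s-1}$. So by (4), $\gamma\le4Ar_k^s+\varepsilon/8$ on $I_k$, and hence $\max(\gamma,\varepsilon)\le C\max(r_k,\ell)^s$ there. Because $1-2/s\le0$, this gives $\omega(r_k)\le C\int_{I_k}\max(\gamma,\varepsilon)^{1-2/s}$. We conclude that
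$$\sum_{k<n}\sigma_k\le C+C\int_I\max(\gamma,\varepsilon)^{1-2/s}. \tag{6}$$

Let $\mu$ be the measure on $I$ with mass $\sigma_k$ at the $k$-th breakpoint. By the Hardy–Littlewood maximal inequality, all $z\in I$ outside a set of length $6\mu(I)/\Lambda$ satisfy $\mu((z-re_j,z+re_j))\le\Lambda r$ for every $r$. Take such a $z$ at distance at least $1/\Lambda$ from $\partial\Theta$, and consider the second difference of $\tilde h$ at $z$ with step $re_j$.

- If $r\le1/\Lambda$, it is at most $A\Lambda r^2+r\cdot\Lambda r\le 2A\Lambda r^2$.
- If $r>1/\Lambda$, it is at most $2Ar\le2A\Lambda r^2$.

The quadratic term of $H$ adds $A\Lambda r^2$, so (5) holds at $z$ in direction $j$. Now integrate (6) over the chords, sum over $j$, and add the boundary layer, whose volume is at most $C/\Lambda$. ∎

**Lemma 3.** $\sum_{i\in S}|\Sigma_i^*|\le C\Lambda^{m-1}(1+J)$.

*Proof.* By Lemma 1(c), it suffices to bound the volume of the union. If $\theta_i$ is within $1/\Lambda$ of $\partial\Theta$, then Lemma 1(d) places $\Sigma_i^*/(A\Lambda)$ within $C/\Lambda$ of $\partial\Theta$. These indices contribute at most $C\Lambda^{m-1}$. Let $S'$ be the set of remaining indices.

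*Step 1: slopes near $\mathcal G$.* Let $z\in\mathcal G$, let $b$ be a subgradient of $H$ at $z$, and put $D(x)=H(z+x)-H(z)-\langle b,x\rangle\ge0$. By convexity and (5),
$$D(x)\le\frac1m\sum_jD(mx_je_j)\le3Am\Lambda\|x\|^2. \tag{7}$$
Being convex, $D$ is therefore $C\Lambda R$-Lipschitz on $2RB$ for every $R>0$.

Suppose that $R\ge\ell$, that $\|\theta-z\|\le R$, and that $p$ satisfies $H(\theta+x)\ge H(\theta)+\langle p,x\rangle-5\varepsilon$ for all $\|x\|\le\ell$. Taking $x$ of length $\ell$ along $p-b$ gives $\ell\|p-b\|\le C\Lambda R\ell+5\varepsilon$. Since $\varepsilon\le C\Lambda\ell^2$,
$$\|p-b\|\le C\Lambda R. \tag{8}$$

*Step 2: a ball around each $\theta_i$.* For $i\in S'$, let $B_i\subset\Theta$ be the open ball with center $\theta_i$ and radius
$$R_i=\min\big\{1/\Lambda,\ \max\{\ell,\operatorname{dist}(\theta_i,\mathcal G)\}\big\}.$$
We claim that $B_i\subset\Omega:=(\Theta\setminus\mathcal G)\cup\{\gamma\le C\varepsilon\}$. If $\operatorname{dist}(\theta_i,\mathcal G)\ge\ell$, then $B_i$ misses $\mathcal G$ and the claim holds.

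Otherwise $R_i=\ell$ and some $z\in\mathcal G$ lies within $\ell$ of $\theta_i$. By (3) and (4), two distinct indices $j$ satisfy $H_j(\theta_i)\ge H(\theta_i)-5\varepsilon$. For each of them, (8) applies to $p=\nabla H_j(\theta_i)$ with $R=\ell$. For $\theta\in B_i$, convexity and (7) then give
$$H_j(\theta)\ge H(\theta_i)+\langle b,\theta-\theta_i\rangle-C\varepsilon\ge H(z)+\langle b,\theta-z\rangle-C\varepsilon\ge H(\theta)-C\varepsilon .$$
So $\gamma\le C\varepsilon$ on $B_i$, as claimed.

The integrand of $J$ is at least $c\Lambda$ on $\{\gamma\le C\varepsilon\}$. With Lemma 2, this gives $|\Omega|\le C(1+J)/\Lambda$.

*Step 3: covering.* For $i\in S'$, all the sets $\Sigma_j^*$ with $j\in S'$ and $\|\theta_j-\theta_i\|\le3R_i$ lie in one ball of radius $C\Lambda R_i$. If $R_i=1/\Lambda$, this follows from the first part of Lemma 1(d). Otherwise some $z\in\mathcal G$ is within $R_i$ of $\theta_i$, and it follows from the second part and from (8) with $R=4R_i$.

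By Vitali's covering lemma, there is a disjoint subfamily of the $B_i$ whose threefold enlargements contain every $\theta_j$ with $j\in S'$. Summing over this subfamily,
$$\Big|\bigcup_{j\in S'}\Sigma_j^*\Big|\le C\Lambda^m\sum_iR_i^m\le C\Lambda^m|\Omega|\le C\Lambda^{m-1}(1+J).\qquad∎$$

### A.2 Proof of Proposition 1

The cells indexed by $S$ are disjoint and lie in $\{\gamma<4\varepsilon\}$, so their total volume is at most $CV$.

If $s=1$, then (3) gives $\#S\le C\varepsilon^{-m}V$. Also $V\le4\varepsilon J$. Hence $(\#S)^2\le C\varepsilon^{1-2m}VJ$, as required.

If $s>1$, Lemmas 1 and 3 and the Cauchy–Schwarz inequality give
$$c\,\varepsilon^m(\#S)^2\le\Big(\sum_{i\in S}\sqrt{|\Sigma_i||\Sigma_i^*|}\Big)^2\le\sum_{i\in S}|\Sigma_i|\sum_{i\in S}|\Sigma_i^*|\le CV\Lambda^{m-1}(1+J).$$
Substituting $\Lambda\le C\varepsilon^{1-2/s}$ completes the proof. ∎

### A.3 Proof of Theorem 1

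Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. Since $0\le\psi_t\le1\le L$, the rates $\eta_t$ are nonincreasing and lie in $[1/T,1]$.

*Step 1: the regret is controlled by $\Psi_T$.* For every $\nu\in\mathcal N$,
$$\sum_t\langle\pi_t,\hat y_t\rangle\le\hat Y_T(\nu)+\frac L{\eta_T}+\sum_t\frac{\eta_t}2\langle\pi_t,\hat y_t^2\rangle. \tag{9}$$
To see this, let $G_t(\eta)=-\eta^{-1}\ln\big((\#\mathcal N)^{-1}\sum_\nu e^{-\eta\hat Y_t(\nu)}\big)$, which is nonincreasing in $\eta$ by Jensen's inequality. The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$G_t(\eta_t)-G_{t-1}(\eta_t)\ge\langle\pi_t,\hat y_t\rangle-\tfrac{\eta_t}2\langle\pi_t,\hat y_t^2\rangle.$$
The left sides sum to at most $G_T(\eta_T)\le\hat Y_T(\nu)+L/\eta_T$, which proves (9).

Let $y_t=(1+f_t)/2\in[0,1]$, and let $\mathbb E'$ denote the average over $\theta_t$ given $\mathcal H_{t-1}$ and $X_t$. The estimate $\hat y_t(\nu)$ is unbiased if $p_t(w_t^\star(\nu))\ge\eta_t$, and biased downward otherwise. Hence
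$$\mathbb E'\hat y_t(\nu)\le y_t(\nu),\qquad \mathbb E'\langle\pi_t,\hat y_t\rangle\ge\langle\pi_t,y_t\rangle-\psi_t .$$
Moreover,
$$\eta_t\,\mathbb E'\langle\pi_t,\hat y_t^2\rangle\le\sum_v\frac{\eta_t\,p_t(v)^2}{\max\{p_t(v),\eta_t\}^2}\le\psi_t .$$
Taking expectations in (9), the regret against any $\nu\in\mathcal N$ is at most $5\,\mathbb E\Psi_T$. By (2) and $q\ge m/2$,
$$\mathrm{Reg}_T\le5\,\mathbb E\Psi_T+CT^{1-2\beta/m}\le5\,\mathbb E\Psi_T+CT^{q/(q+\beta)}.$$

*Step 2: few cells are deep.* Let $\varepsilon\in[T^{-2},1]$, and let $\mathcal D$ be the set of numbers $2^k\varepsilon\le1$ with $k\ge0$. Pointwise,
$$\max(\gamma,\varepsilon)^{1-2/s}\le1+\sum_{x\in\mathcal D}x^{1-2/s}\mathbf 1\{\gamma<2x\}.$$
By H2 and Fubini's theorem, $\mathbb E_tV\le C\varepsilon^\beta$ and $\mathbb E_t(1+J)\le C\max\{1,\varepsilon^{1+\beta-2/s}\}\ln T$. Proposition 1 and the Cauchy–Schwarz inequality give
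$$\mathbb E_t\#S\le C\varepsilon^{\beta-(m-1)/s}\max\{\varepsilon^{-(1+\beta)/2},\varepsilon^{-1/s}\}\sqrt{\ln T}=C\varepsilon^{\beta-q}\sqrt{\ln T}.$$
Apply this at every scale in $\mathcal D$. The only depths above $2\varepsilon$ left out exceed $2$, and a cell of such depth is all of $\Theta$. Since $q\ge\beta$, the number $N_t$ of cells of depth at least $2\varepsilon$ satisfies $\mathbb E_tN_t\le C\varepsilon^{\beta-q}(\ln T)^{3/2}$.

*Step 3: self-tuning.* A parameter that selects a vertex of depth below $2\varepsilon$ has gap below $2\varepsilon$. Hence
$$\psi_t\le\pi_t\{\gamma^{(t)}<2\varepsilon\}+\eta_tN_t .$$
Both $\pi_t$ and $\eta_t$ are determined by $\mathcal H_{t-1}$. Take $\varepsilon=\eta_t^{1/q}$ and put $\alpha=\beta/q\le1$. Then H2 and Step 2 give $\mathbb E_t\psi_t\le C\eta_t^\alpha(\ln T)^{3/2}$. Since $\Psi_t\le2\Psi_{t-1}$,
$$\mathbb E_t\big[\Psi_t^{1+\alpha}-\Psi_{t-1}^{1+\alpha}\big]\le4\Psi_{t-1}^\alpha\,\mathbb E_t\psi_t\le CL^\alpha(\ln T)^{3/2}.$$
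Summing over $t$ and applying Jensen's inequality gives $\mathbb E\Psi_T\le CT^{1/(1+\alpha)}(\ln T)^{3/2}$. Finally, $1/(1+\alpha)=q/(q+\beta)$. ∎

### A.4 Proof of Theorem 2

Set
$$\kappa=\min\{d/5^m,\ T^{(q-\beta)/(q+\beta)}\},\qquad\delta=(\kappa/T)^{1/(2\beta)}\le1 .$$
Then $1\le\kappa\le\delta^{\beta-q}$. It suffices to prove a lower bound of $c\sqrt{\kappa T}$.

*Step 1: two patterns on the line.* Let $\rho\ge\delta$, let $k\ge1$ be an integer, and put $r=\rho/k$. For $a\in\{-\rho,-\rho+r,\dots,\rho\}$, define $\varphi_a:\mathbb R\to\mathbb R$ in one of two ways.

- *Tangents*, allowed when $k\le\bar k:=\sqrt{\rho/\delta}$. Set $\varphi_a(y)=\delta r^{-2}(ay-a^2/2)$.
- *Bumps*, allowed when $k\le\bar k:=\rho\,\delta^{-1/s}$. On $[-\rho,\rho]$ set $\varphi_a(y)=\frac\delta2\cos^2\big(\frac{\pi(y-a)}{2r}\big)\mathbf 1\{|y-a|\le r\}$, and extend continuously by constants.

In both cases $\varphi_a$ is $C^1$ with $|\varphi_a'|\le1$. For bumps, at most two of the derivatives are nonzero at any point. Each has $(s-1)$-Hölder constant at most $C\delta r^{-s}\le C$. The envelope $\max_a\varphi_a(y)$ lies in $[0,|y|]$ for tangents and in $[0,\delta]$ for bumps.

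The envelope is attained at the grid point nearest to $y$. Let $x$ be the distance from $y$ to the nearest of the $2k$ midpoints of the grid. The gap between the two largest values is at least $\delta\min\{x/r,1/2\}$. Indeed, for tangents it equals $\delta x/r$. For bumps it equals $\frac\delta2\sin(\pi x/r)$ on $[-\rho,\rho]$ and $\delta/2$ outside. Thus
$$|\{y:\text{the gap at }y\text{ is below }\varepsilon\}|\le4\rho\varepsilon/\delta\qquad\text{for }\varepsilon\le\delta/2. \tag{10}$$

*Step 2: the box.* Choose a half-width $\rho_j$ and a pattern for each coordinate as follows.

| Case | Half-widths | Patterns | $\prod_j\bar k_j$ |
|---|---|---|---|
| $s\le\frac2{1+\beta}$ | $\rho_1=\delta^\beta$, others $1$ | all bumps | $\delta^{\beta-m/s}$ |
| $\frac2{1+\beta}<s<2$ | $\rho_1=\delta^\beta$, others $1$ | tangents for $j=1$, bumps otherwise | $\delta^{(\beta-1)/2-(m-1)/s}$ |
| $s=2$ | all $\delta^{\beta/m}$ | all tangents | $\delta^{(\beta-m)/2}$ |

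In every case $\delta\le\rho_1\le\rho_j\le1$, $\prod_j\rho_j=\delta^\beta$, each $\bar k_j\ge1$, and $\prod_j\bar k_j=\delta^{\beta-q}\ge\kappa$. Choose $\alpha\in[0,1]$ with $\prod_j\bar k_j^\alpha=\kappa$, and let $k_j=\lfloor\bar k_j^\alpha\rfloor$ and $r_j=\rho_j/k_j$. Then $2^{-m}\kappa\le\prod_jk_j\le\kappa$.

We use two kinds of labels, each with a function on $\mathbb R^m$:

- each point $a$ of the product grid, with $u_a(y)=\sum_j\varphi_{j,a_j}(y_j)$;
- $2m$ *walls*, with $u_{j,\pm}(y)=2m(\pm y_j-2\rho_j)$.

There are at most $3^m\kappa+2m\le d$ labels. A label *wins* at $y$ if its function is largest there.

On the box $Q=\prod_j[-\rho_j,\rho_j]$ all walls are negative, so a grid label wins. Outside $4Q$, the number $M=\max_j(|y_j|-2\rho_j)$ exceeds $2\rho_1$. Tangent coordinates have $\rho_j=\rho_1$, so each one-dimensional envelope is at most $M+2\rho_1<2M$. The best wall has value $2mM$. Hence only walls win outside $4Q$.

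Call a grid label $a$ a *probe* if $|a_j|<\rho_j$ for all $j$. A probe wins exactly on the box $a+\prod_j[-r_j/2,r_j/2]\subset Q$, and it is the only winner in the interior. This box has volume
$$\nu=\prod_jr_j\le2^m\delta^\beta/\kappa=2^m/\sqrt{\kappa T}.$$
The boxes of all probes together have volume $\prod_j(2k_j-1)r_j\ge\delta^\beta$.

*Step 3: the margin.* Let $y$ have independent coordinates with densities at most $1$. We show that the two largest label values are within $\varepsilon\le1$ of each other with probability at most $C\varepsilon^\beta$. There are three cases.

- *Both labels are walls.* The difference of two walls is affine, with slope at least $2m$ in absolute value in some coordinate. A union bound gives probability at most $C\varepsilon$.
- *One is a wall $(j,\pm)$ and the other is a grid label.* Then $|u_{j,\pm}-\max_au_a|<\varepsilon$. This difference is monotone in $y_j$, with slope at least $2m-1$ in absolute value. The probability is again at most $C\varepsilon$.
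- *Both are grid labels.* Then $y\in4Q$, and the one-dimensional gap is below $\varepsilon$ in some coordinate. By (10) and $|4Q|=8^m\delta^\beta$, the probability is at most $C\delta^\beta\min\{1,\varepsilon/\delta\}\le C\varepsilon^\beta$.

*Step 4: the polytope and the model.* Let $\Phi(y)$ be the vector that lists $1$, the coordinates of $y$, and all the values $\varphi_{j,a}(y_j)$ for bump coordinates $j$. For every label $i$, we can write $1+u_i(y)=\langle\Phi(y),\mu_i\rangle$ with $\|\mu_i\|\le C$. By Step 1, $\nabla\Phi$ has norm and $(s-1)$-Hölder constant at most $C$. If $s=2$, then $\Phi$ is affine.

Let $\chi_i$ be $1$ for probes and $0$ for other labels, and let $(e_i)$ be an orthonormal family indexed by the labels. For a large constant $A$, define
$$v_0=0,\qquad v_i=A^{-1}(\mu_i,\chi_i,e_i).$$
The nonzero $v_i$ are linearly independent. So the convex hull $\mathcal W$ of all these points is a full-dimensional simplex in their span, which has dimension at most $d$. Let $\Pi$ be the orthogonal projection onto this span.

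Take $\Theta=[0,m^{-1/2}]^m$. With a small constant probability $\lambda$, a round is *active*. Its covariate $z$ is then uniform on $[-1,2]^m$, and
$$g(\theta,z)=-A^{-1}\,\Pi\big(\Phi(\sqrt m\,\theta-z),0,0\big).$$
Otherwise the covariate is a symbol $\bot$, and $g(\theta,\bot)$ is a fixed vector whose inner product with each nonzero vertex is $1$.

For $A$ large, the vertices and the model satisfy H1($s$). At $\bot$ the gap is $1$. In an active round, label $i$ has score $A^{-2}(1+u_i(\sqrt m\theta-z))$, and $v_0$ trails the winner by at least $A^{-2}$. By Step 3, $\mathbb P(\gamma(\theta)<\varepsilon)\le C\lambda\varepsilon^\beta$ for all $\varepsilon\le1$. So H2($\beta$) holds with $C_0=1$ once $\lambda$ is small enough.

Given $\theta^\star\in\Theta$, let $i^\star$ be the label it selects at $z$. Define $\bar g(\bot)=0$ and
$$\bar g(z)=A^{-1}\,\Pi\big(0,1,-2\chi_{i^\star}e_{i^\star}\big).$$
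This vector has norm at most $1$. Measure costs in units of $A^{-2}$. In an active round, a probe costs $-1$ if $\theta^\star$ selects it and $+1$ otherwise, and every other vertex costs $0$. So $\theta^\star$ always selects a cheapest vertex, and the regret of each round is nonnegative.

*Step 5: the search.* Draw $\theta^\star$ uniformly from $\Theta$. Call it a *test* when the learner plays a probe in an active round. The test *succeeds* if $\theta^\star$ selects that probe.

Consider a reference run with the same covariates and the same internal randomness, in which every test is answered with cost $+1$ and every other play with cost $0$. This run is independent of $\theta^\star$. The true run coincides with it until the first successful test. Given the reference run, each of its tests succeeds with probability at most $\nu$. Let $n=\lfloor1/(2\nu)\rfloor$. With probability at least $1/2$, none of its first $n$ tests succeeds.

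Let $N$ be the number of rounds in which $\theta^\star$ selects a probe. The vector $\sqrt m\theta^\star-z$ is uniform on a cube of side $3$ that contains $Q$. So, given $\theta^\star$, the variable $N$ is binomial with mean at least $\lambda3^{-m}T\delta^\beta=\lambda3^{-m}\sqrt{\kappa T}$. For $T\ge C$, Chebyshev's inequality gives $N\ge c\sqrt{\kappa T}$ with probability at least $3/4$.

Both events hold with probability at least $1/4$. On their intersection there are two cases.

- If the reference run makes at least $n$ tests, the true run pays for $n$ failed tests.
- Otherwise the two runs coincide throughout, and the learner misses all $N$ negative costs.

In both cases the regret is at least $A^{-2}\min\{n,N\}\ge c\sqrt{\kappa T}$. The expected regret, averaged over $\theta^\star$, is thus at least $c\sqrt{\kappa T}$. The same bound therefore holds for some fixed $\theta^\star$. ∎

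### A.5 Proof of Proposition 2

Use the bumps of A.4 with $\rho=3$, $k=\lceil3T^{1/(m+\beta)}\rceil$ and $\delta=r=3/k$. Index the coordinates of $\mathbb R^d$ by the $m$-fold product grid, so that $d=(2k+1)^m\le CT$. Put
$$u_a(y)=\delta\prod_j\frac{2\varphi_{a_j}(y_j)}\delta .$$
At any point, at most $2^m$ of these functions have a nonzero gradient, and each gradient has norm at most $C$. In each coordinate the largest factor is at least $1/2$. So the gap between the two largest $u_a$ is at least $2^{2-m}$ times the smallest one-dimensional gap.

Keep $\Theta$ and the law of $z$ from A.4, but make a round active with probability $\lambda=c\delta^\beta$. Set $g(\theta,z)=-A^{-1}(u_a(\sqrt m\theta-z))_a$ and $g(\theta,\bot)=-e_1$. For $A$ large, H1(1) holds. By (10), for $\varepsilon\le1$ the gap is below $\varepsilon$ with probability at most $C\lambda\min\{1,\varepsilon/\delta\}$. This is at most $\varepsilon^\beta$ for $c$ small.

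Let $\bar g(\bot)=0$ and $\bar g(z)=-e_{i^\star}$, where $i^\star$ is the label selected by a uniformly random $\theta^\star$. Compare the true run with a reference run in which all costs are zero. In each active round, the reference run plays $i^\star$ with conditional probability at most $r^m$. Given that round $t$ is active, the probability that it has done so in some active round up to and including $t$ is at most $(\lambda T+1)r^m$. This is at most $1/2$ for $c$ small and $T\ge C$.

Each round therefore contributes expected regret at least $\lambda/2$. For some $\theta^\star$, we obtain $\mathrm{Reg}_T\ge\lambda T/2\ge cT^{m/(m+\beta)}$. ∎
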